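# Rank Two Completions of Planar Quadrangulations and the Beta Invariant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider rank two completions of a rectangular matrix whose known entries form a planar bipartite graph $G$. It is known that a generic rank two matrix is locally determined by these entries exactly when $G$ is a quadrangulation. We ask how many completions there are in this case.

We prove that a generic partial matrix on a quadrangulation $G$ has exactly $\beta(H)$ complex completions of rank two, where $H$ is the plane graph with vertex-face incidence graph $G$ and $\beta$ is Crapo's beta invariant. If the known entries are positive, and the minors of all faces but one are positive when read clockwise, then all completions are real and they correspond to the bipolar orientations of $H$.

We also count the generic rank two completions, and characterize rank two global completability, for all bipartite graphs with a spanning planar quadrangulation. Finally, for every planar bipartite graph we determine which missing entries are uniquely determined for all generic rank two matrices.

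## 1 Introduction

A partially filled matrix may have finitely many completions of a given rank without having a unique one. The number of completions measures the gap between local and global uniqueness. In this paper we determine this number in rank two when the known entries form a planar quadrangulation, and we find the further entries that are needed to single out one completion.

### 1.1 Completions and global completability

Let $G=(B,W;E)$ be a simple bipartite graph, with $V=B\cup W$ and $n=|V|$. The *black* vertices $B$ index rows and the *white* vertices $W$ index columns. A *partial matrix* on $G$ is a vector $a\in\mathbb C^E$. A *completion* of $a$ is a complex $B\times W$ matrix of rank at most two that agrees with $a$ on $E$.

A *configuration* is a map $p:V\to\mathbb C^2$. We write $[x,y]=\det(x,y)$ and define the matrix $M(p)$ by
$$M(p)_{bw}=[p_b,p_w].$$
This is the rank two rectangular matrix model of [13, 19], with the white vectors turned through a right angle. Every matrix of rank at most two has this form, and $p$ can be taken real if the matrix is real. Let $f_G(p)$ be the restriction of $M(p)$ to $E$. Two configurations are *equivalent* if $f_G(p)=f_G(q)$. A configuration or partial matrix is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

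A pair $b\in B$, $w\in W$ is *globally linked* in $G$ if $M(p)_{bw}=M(q)_{bw}$ whenever $p,q$ are real and equivalent and $p$ is generic. The graph $G$ is *globally completable* if all such pairs are globally linked.

A *quadrangulation* is a planar bipartite graph with $n\ge4$ vertices and $2n-4$ edges. We always fix an embedding in the sphere, in which every face is then bounded by a 4-cycle. Joining the two black vertices of each face gives a plane multigraph $H(G)$ on $B$. Its edges correspond to the faces of $G$, and its faces to the white vertices. We write $\beta(G)$ for the *beta invariant* [5] of $H(G)$, that is, the coefficient of $x$ in the Tutte polynomial $T_{H(G)}(x,y)$.

### 1.2 Previous work

Singer and Cucuringu [19] introduced local and global completability. Jackson, Jordán and Tanigawa [13], and independently Kalai, Nevo and Novik [15], proved the following.

**Theorem 1** ([13, Theorem 18], [15]). *If $G$ is planar and bipartite and $p$ is generic, then the Jacobian of $f_G$ at $p$ has rank $|E|$.*

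It follows that the quadrangulations are exactly the planar bipartite graphs that are locally completable in rank two. The paper [13] treats both local and global completability for cluster graphs, but only local completability for planar graphs.

Bernstein [2] later characterized rank two independence for all bipartite graphs. His result does not count completions. Conditions for unique completability appear in [10, 16, 17]. Bernstein, Blekherman and Sinn [3] studied real completions. They showed that the cube leads to a quadratic equation which may have no real root, and asked which planar bipartite graphs admit an open set of real partial matrices with no real completion.

Our count was suggested by work of Abrams and Kenyon [1]. They showed that the equations for a rectangle tiling with prescribed positive areas have one solution for each bipolar orientation of the underlying graph, and no other complex solutions. Those equations are a limiting form of ours near a matrix of rank one. Felsner [9] proved existence and uniqueness of real tilings when area is measured by a non-uniform density, and the real part of our Theorem 10 is a statement of this kind. We follow the plan of [1], but replace its harmonic function argument by a sign count in the style of Cauchy. This is what excludes non-real completions.

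Our results on added edges are analogues of the theorem of Jordán and Tanigawa [14] on the global rigidity of braced triangulations in $\mathbb R^3$.

### 1.3 New results

We first show that a generic partial matrix on a quadrangulation $G$ has exactly $\beta(G)$ completions (Theorem 11). We deduce this from a statement about an explicit open set of real partial matrices. For every member of this set, all completions are real and are indexed by bipolar orientations (Theorem 10). One consequence is an infinite family of planar counterexamples to a conjecture in [3].

We then add an arbitrary set of edges to a quadrangulation and give a product formula for the generic number of completions (Theorem 16). This characterizes global completability for these graphs. In particular, a quadrangulation with at least six vertices and no separating 4-cycle is not globally completable, but becomes so when any one edge is added.

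Finally, we show that a non-adjacent pair in a planar bipartite graph is globally linked if and only if it lies in a subgraph built from a 4-cycle by adding vertices of degree two (Theorem 18). Thus an entry that is always determined by a generic planar pattern can be found by solving $3\times3$ minors one at a time.

## 2 Preliminaries

### 2.1 Quadrangulations and the beta invariant

Let $st$ be an edge of a graph $H$. A *bipolar orientation* of $H$ is an acyclic orientation in which $s$ is the only source and $t$ is the only sink. In such an orientation every edge lies on a directed path from $s$ to $t$.

**Theorem 2.** *Let $H$ be a connected loopless multigraph with at least two edges and no cut-vertex.*

*(a) (Greene and Zaslavsky [12]) For every edge $st$, the number of bipolar orientations is the beta invariant of $H$.*

*(b) (Brylawski [4], Crapo [5]) The beta invariant is positive, and equals one if and only if $H$ has no $K_4$ minor.*

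This applies to $H(G)$ for every quadrangulation $G$, since all faces of $H(G)$ are bounded by cycles.

A planar bipartite graph on $m\ge3$ vertices has at most $2m-4$ edges. Hence a quadrangulation contained in a planar bipartite graph is an induced subgraph. A 4-cycle of a plane graph is *separating* if both of its open sides contain vertices. A quadrangulation is *prime* if it has at least six vertices and no separating 4-cycle of its own. The only other quadrangulations without separating 4-cycles are $C_4$ and $K_{2,3}$. A *0-extension* adds a new vertex joined to two vertices of the same colour.

**Lemma 3.** *Let $G$ be a plane bipartite graph and let $F,Q\subseteq G$ be quadrangulations, with $Q$ prime.*

*(a) If $G$ has no separating 4-cycle and $|V(F)|\ge5$, then $F=G$.*

*(b) $Q$ has minimum degree at least three, and $\beta(Q)\ge2$.*

*(c) Either $Q\subseteq F$, or $F$ lies in a closed face of $Q$.*

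*(d) $F$ contains no prime quadrangulation if and only if it can be built from a 4-cycle by 0-extensions.*

*Proof.* (a) If a vertex of $G$ lay inside a face of $F$, the boundary of this face would be separating.

(b) By (a), $Q$ contains no $K_{2,3}$. So no two faces of $Q$ share a pair of opposite vertices. It follows that $Q$ has no vertex of degree two and that $H(Q)$ is simple, with minimum degree at least three. By Dirac's theorem [6], $H(Q)$ has a $K_4$ minor. Now apply Theorem 2(b).

(c) We first show that each 4-cycle $C=viuj$ of $G$ lies in a closed face of $Q$. If $C\subseteq Q$, then it bounds a face. Otherwise we may assume that $v$ lies inside a face $\varphi$ of $Q$. If $u$ is not in the closure of $\varphi$, then $i,j$ are opposite vertices of $\varphi$. In this case $u$ is either a third common neighbour of $i,j$ in $Q$, or lies inside a second face containing $i,j$. Both possibilities were excluded in (b).

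Now suppose that $Q\not\subseteq F$. Then a vertex of $Q$ lies inside a face of $F$, with boundary $C$ say. One open side of $C$ is contained in a face of $Q$, and so contains no vertex of $Q$. The closure of this side must contain $F$.

(d) A graph built by 0-extensions has no subgraph of minimum degree three, so it contains no prime quadrangulation. Conversely, suppose that $F$ contains none. If $F$ has no separating 4-cycle, it is $C_4$ or $K_{2,3}$. Otherwise choose a separating 4-cycle and a side of it with as few vertices as possible. The closed side is a quadrangulation without separating 4-cycles, so it is $K_{2,3}$. Its inner vertex has degree two in $F$. Delete this vertex and use induction. □

### 2.2 Gluing along 4-cycles

For $A\in GL_2(\mathbb C)$ define $A\cdot p$ by $p_b\mapsto Ap_b$ and $p_w\mapsto Ap_w/\det A$. Then $M(A\cdot p)=M(p)$. Conversely, if $M(p)=M(q)$ has rank two, then $q=A\cdot p$ for a unique $A$, which is real if $p$ and $q$ are real. For generic $p$, the $2\times 2$ submatrix of $M(p)$ on each 4-cycle is invertible.

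**Lemma 4.** *Let $F$ be a quadrangulation in a plane bipartite graph $G$, and let $p$ be a generic real configuration of $G$. Every real configuration $q$ of $F$ with $f_F(q)=f_F(p)$ extends to a real configuration of $G$ equivalent to $p$.*

*Proof.* On the boundary of each face $\varphi$ of $F$ we have $q=A_\varphi\cdot p$ for a real matrix $A_\varphi$. Use the same formula for the vertices inside $\varphi$. □

**Lemma 5.** *Let $G$ be a quadrangulation and let $p$ be generic. Taking submatrices gives a bijection between the completions of $f_G(p)$ and the families $(N_Q)$, where $Q$ runs over the prime quadrangulations in $G$ and $N_Q$ is a completion of $f_Q(p)$.*

*Proof.* If $G$ has no separating 4-cycle, then it is complete bipartite or prime, and the statement follows from Lemma 3(a). Otherwise let $G_1,G_2$ be the closed sides of a separating 4-cycle $C$. Each completion of $f_{G_i}(p)$ comes from a unique configuration of $G_i$ that agrees with $p$ on $C$, and the same is true for $G$. So the completions for $G$ correspond to pairs of completions for $G_1$ and $G_2$. By Lemma 3(c) applied to $C$, each prime quadrangulation lies in exactly one of $G_1,G_2$. The lemma follows by induction. □

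## 3 Counting completions

In this section $G$ is a quadrangulation and $H=H(G)$. We write each face as $\varphi=(b,w,b',w')$, listing its vertices clockwise from a black vertex. The *minor* of a partial matrix $a$ at $\varphi$ is
$$D_\varphi=a_{bw}a_{b'w'}-a_{bw'}a_{b'w}.$$
It does not depend on which black vertex is listed first. If $a=f_G(p)$, then
$$D_\varphi=[p_b,p_{b'}]\,[p_w,p_{w'}].\tag{1}$$
The clockwise face boundaries traverse each edge once in each direction. Hence, for all $x:V\to\mathbb R$ and all $a$ with non-zero entries,
$$\sum_\varphi (x_b-x_{b'})(x_w-x_{w'})=0\qquad\text{and}\qquad\prod_\varphi\frac{a_{bw}a_{b'w'}}{a_{bw'}a_{b'w}}=1.\tag{2}$$

Fix a *root face*, with black vertices $s,t$ and white vertices $l,r$. The other faces are *inner*. We call $a$ *face-positive* if its entries are positive reals and $D_\varphi>0$ for every inner face. By (2), the minor at the root face is then negative. The set $\mathcal P\subseteq\mathbb R^E$ of face-positive partial matrices is open. It is also connected, since it is convex in logarithmic coordinates.

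A configuration is *normalized* if $p_s=(1,0)$ and $p_t=(0,1)$. Each completion of $a\in\mathcal P$ equals $M(p)$ for a unique normalized $p$. This configuration satisfies
$$p_w=(-a_{tw},\,a_{sw})\qquad\text{for } w\in\{l,r\}.\tag{3}$$

### 3.1 Comparing two completions

**Lemma 6.** *Let $h:V\to\mathbb R$ vanish on the root face. Suppose that for every inner face $(b,w,b',w')$ there are positive reals $c_1,\dots,c_4$ with*
$$(c_1h_b-c_2h_{b'})+(c_3h_w-c_4h_{w'})=0.\tag{4}$$
*Then $h=0$.*

*Proof.* Let $x_v\in\{-1,0,1\}$ be the sign of $h_v$. If $x_b\ne x_{b'}$, then the first bracket in (4) is non-zero and has the sign of $x_b-x_{b'}$. The same holds for the second bracket and $x_w-x_{w'}$. So every inner face contributes a non-positive term to the sum in (2). The root face contributes zero. Hence all terms are zero.

Suppose that $h$ vanishes at both ends of some edge of an inner face. By (4), it vanishes at both or neither of the other two vertices. The term of this face is, up to sign, the product of the values of $x$ at these two vertices. So $h$ vanishes on the whole face. Since the dual graph of $G$ is connected, $h=0$. □

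**Lemma 7.** *Let $p,q$ be normalized complex configurations with $f_G(p)=f_G(q)=a\in\mathcal P$. If $[p_b,p_{b'}][q_b,q_{b'}]$ is a positive real number for every inner face $(b,w,b',w')$, then $p=q$.*

*Proof.* Put $h_v=[p_v,q_v]$. By (3), $h$ vanishes on the root face. Consider an inner face $\varphi$, and put $\Delta=[p_b,p_{b'}]$ and $\Delta'=[q_b,q_{b'}]$. We have
$$\Delta p_w=a_{bw}p_{b'}-a_{b'w}p_b,\qquad \Delta' q_w=a_{bw}q_{b'}-a_{b'w}q_b.$$
Taking the determinant of these two vectors gives
$$\frac{\Delta\Delta'\,h_w}{a_{bw}a_{b'w}}=\frac{a_{bw}}{a_{b'w}}\,h_{b'}+\frac{a_{b'w}}{a_{bw}}\,h_b-[p_b,q_{b'}]-[p_{b'},q_b].$$
Subtracting the same equation for $w'$, we obtain
$$D_\varphi\left(\frac{h_b}{a_{bw}a_{bw'}}-\frac{h_{b'}}{a_{b'w}a_{b'w'}}\right)+\Delta\Delta'\left(\frac{h_w}{a_{bw}a_{b'w}}-\frac{h_{w'}}{a_{bw'}a_{b'w'}}\right)=0.$$
Lemma 6 applies to the real and imaginary parts of $h$, so $h=0$.

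Thus $q_v=\kappa_vp_v$ for some scalars $\kappa_v$. We have $\kappa_s=1$, and $\kappa_b\kappa_w=1$ for every edge $bw$. Since $G$ is connected, $p=q$. □

### 3.2 Bipolar orientations

Let $p$ be real and normalized, with $f_G(p)\in\mathcal P$. By (1), we can define an orientation $\sigma(p)$ of $H$ by directing $bb'$ from $b$ to $b'$ when $[p_b,p_{b'}]>0$. Let $\mu(p)>0$ be the minimum of $[p_b,p_w]/(|p_b||p_w|)$ over the four edges of the root face. All bipolar orientations below have source $s$ and sink $t$.

**Lemma 8.** *The orientation $\sigma(p)$ is bipolar, and $[p_b,p_w]\ge\mu(p)|p_b||p_w|$ for all $b\in B$ and $w\in W$.*

*Proof.* For each edge $bw$, the anticlockwise angle from $p_b$ to $p_w$ lies in $(0,\pi)$. The alternating sum of these angles around a face is a multiple of $2\pi$ and lies in $(-2\pi,2\pi)$, so it is zero. As the faces generate the cycle space, we can choose arguments $\theta_v\in\mathbb R$ of the vectors $p_v$ such that $0<\theta_w-\theta_b<\pi$ on every edge.

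The arguments of opposite vertices of a face differ by less than $\pi$. Hence $\theta$ increases along the edges of $\sigma(p)$, and $\sigma(p)$ is acyclic. Moreover, (1) gives
$$(\theta_{b'}-\theta_b)(\theta_{w'}-\theta_w)>0\tag{5}$$
for every inner face.

Let $b\in B\setminus\{s,t\}$. The faces at $b$ are inner, and can be written as $(b,w_i,b_i,w_{i+1})$ with cyclic indices. The non-zero numbers $\theta_{w_{i+1}}-\theta_{w_i}$ sum to zero, so they take both signs. By (5), so do the numbers $\theta_{b_i}-\theta_b$. Thus $b$ is neither a source nor a sink. Since $[p_s,p_t]>0$, the orientation is bipolar.

It follows that $\theta$ attains its extreme values on $B$ at $s$ and $t$. The same argument shows that it attains its extreme values on $W$ at $l$ and $r$. So every difference $\theta_w-\theta_b$ lies between two of the four differences on the root face. The inequality follows from the concavity of the sine on $(0,\pi)$. □

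For a bipolar orientation $\sigma$, let $U_\sigma$ be the set of real normalized configurations $p$ with $f_G(p)\in\mathcal P$ and $\sigma(p)=\sigma$. It is an open subset of $\mathbb R^{2n-4}$.

**Lemma 9.** *The set $U_\sigma$ is non-empty.*

*Proof.* Choose $\theta:B\to[0,\pi/2]$ strictly increasing along $\sigma$, with $\theta_s=0$ and $\theta_t=\pi/2$. Write each inner face as $(b,w,b',w')$ so that $\sigma$ directs its edge from $b$ to $b'$, and draw an arc from $w$ to $w'$ inside the face.

A directed cycle of these arcs would be a closed curve with $s$ and $t$ on the same side, which is crossed by edges of $H$ in one direction only. This is impossible, since every edge lies on a directed path from $s$ to $t$. So we can choose $\theta:W\to(\pi/2,\pi)$ strictly increasing along the arcs. By (1), the configuration $p_v=(\cos\theta_v,\sin\theta_v)$ belongs to $U_\sigma$. □

**Theorem 10.** *Every face-positive partial matrix on a quadrangulation $G$ has exactly $\beta(G)$ completions. They are all real and have positive entries. The map $M(p)\mapsto\sigma(p)$, for normalized $p$, is a bijection from these completions to the bipolar orientations of $H(G)$.*

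*Proof.* Let $p$ be normalized, with $f_G(p)\in\mathcal P$. By (1), we have $[p_b,p_{b'}]\neq0$ on every face. So Lemma 7 applies to $p$ and its complex conjugate, and shows that $p$ is real. By Lemma 8, $M(p)$ has positive entries and $p$ belongs to one of the sets $U_\sigma$. In view of Theorem 2(a), it remains to prove that each map $f_G:U_\sigma\to\mathcal P$ is a bijection.

This map is injective by Lemma 7. Since $|E|=2n-4$, its image is open by invariance of domain. The image is non-empty by Lemma 9.

We show that the image is closed in $\mathcal P$. Let $p^k\in U_\sigma$ and suppose that $a^k=f_G(p^k)$ converges to $a\in\mathcal P$. By (3), $\mu(p^k)$ has a positive limit. Lemma 8 gives
$$a^k_{bw}\le|p^k_b||p^k_w|\le a^k_{bw}/\mu(p^k)\qquad(bw\in E).$$
Since $|p^k_s|=1$ and $G$ is connected, the sequence $p^k$ is bounded. Any limit point $p$ satisfies $f_G(p)=a$. Its determinants $[p_b,p_{b'}]$ on the faces are non-zero by (1), so they retain their signs and $p\in U_\sigma$.

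As $\mathcal P$ is connected, the image is all of $\mathcal P$. □

**Theorem 11.** *A generic partial matrix on a quadrangulation $G$ has exactly $\beta(G)$ completions. In particular, this holds for $f_G(p)$ whenever $p$ is generic.*

*Proof.* Any two generic partial matrices are related by a field automorphism of $\mathbb C$, so they have the same number of completions. The non-empty open set $\mathcal P$ contains a generic point, and Theorem 10 applies to it. If $p$ is generic, then $f_G(p)$ is generic by Theorem 1. □

For the cube we have $H=K_4$ and $\beta=2$, in agreement with [3, Example 3.1]. More generally, if $H$ is the wheel with $k$ spokes, then there are $k-1$ completions.

Since the non-real completions of a real partial matrix occur in conjugate pairs, we obtain the following.

**Corollary 12.** *If $G$ is a quadrangulation and $\beta(G)$ is odd, then every generic real partial matrix on $G$ has a real completion.*

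It was conjectured in [3, Conjecture 1.4] that every bipartite graph with a subgraph of minimum degree three admits a non-empty open set of real partial matrices with no real completion of rank at most two. The wheels with an even number $k\ge4$ of spokes give planar counterexamples. See [7] for other results on the real ranks of completions.

## 4 Pairs of equivalent configurations

We next ask when two completions can agree in a missing entry. Let $G$ be a plane bipartite graph, not necessarily a quadrangulation. We regard a pair $z=(p,q)$ of configurations as a single configuration in dimension four. For $b\in B$ put $z_b=(p_b,q_b)\in\mathbb C^4$. For $w\in W$ let $z_w$ be the linear form $(x,y)\mapsto[x,p_w]-[y,q_w]$ on $\mathbb C^4$. Then
$$\langle z_b,z_w\rangle=M(p)_{bw}-M(q)_{bw}.$$
So the equivalent pairs form the variety
$$X(G)=\{z:\langle z_b,z_w\rangle=0\text{ for all }bw\in E\}.$$
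The group $GL_4(\mathbb C)$ acts on $X(G)$, acting on the white vectors by the dual representation. The two colours play symmetric roles.

Projectively, $z$ is a system of points and planes with the incidences prescribed by $G$. Our induction borrows from Steinitz's treatment of such systems for 3-polytopes [20], in which elements with at most three incidences are removed one at a time. Here we must also deal with collinear points.

Let $\operatorname{td}(z)$ be the transcendence degree of $\mathbb Q(z)$ over $\mathbb Q$. We say that $z=(p,q)\in X(G)$ is *free for $G$* if $p$ is generic and $\operatorname{td}(z)=4n-|E|$.

**Lemma 13.** *Let $z=(p,q)\in X(G)$, with $p$ generic.*

*(a) $\operatorname{td}(z)\le4n-|E|$.*

*(b) If $z$ is free and $Y\subseteq X(G)$ is an irreducible set containing $z$, then every polynomial over $\mathbb Q$ that vanishes at $z$ vanishes on $Y$.*

*Proof.* By Theorem 1, $X(G)$ is smooth of dimension $4n-|E|$ at $z$. So it has just one irreducible component through $z$, and this component contains $Y$. Let $Z\subseteq X(G)$ be the smallest variety defined over $\mathbb Q$ that contains $z$. All components of $Z$ have dimension $\operatorname{td}(z)$. This gives (a). If $z$ is free, then $Z$ contains the component of $X(G)$ through $z$, which gives (b). □

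Since $p$ is generic, any two vectors $z_v$ of the same colour are linearly independent. A quadrangulation $F\subseteq G$ is *flat* if its vectors of one colour span a two-dimensional space. The vectors of the other colour then span the annihilator of this space, so $M(p)$ and $M(q)$ agree on $V(F)$. Every 4-cycle and every $K_{2,3}$ is flat.

**Lemma 14.** *If two flat quadrangulations in $G$ share two vertices of the same colour, then their union is a flat quadrangulation.*

*Proof.* If they share $m$ vertices, then they share at most $2m-4$ edges. This holds for $m=2$ as well, since the two vertices are not adjacent. So the union has enough edges to be a quadrangulation. The two common vectors span the relevant two-dimensional space for both graphs. □

We call a set $T\subseteq V$ *special* if it is either

- a non-adjacent pair $b\in B$, $w\in W$ with $\langle z_b,z_w\rangle=0$, or
- a set of three vertices of the same colour whose vectors are linearly dependent.

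**Theorem 15.** *If $z$ is free for a plane bipartite graph $G$, then every special set is contained in a flat quadrangulation in $G$.*

*Proof.* Take a counterexample $G,z,T$ with $n$ as small as possible.

**Claim 1.** *The vertices of $T$ have degree at least two. Every other vertex has degree at least three, and the vectors of its neighbours are linearly dependent.*

Suppose that $z_v$ lies in a $\rho$-dimensional subspace defined over $\mathbb Q(z|_{V-v})$. Lemma 13(a) for $G-v$ gives
$$4n-|E|-\rho\le\operatorname{td}(z|_{V-v})\le4(n-1)-|E|+d(v).$$
Thus $\rho\ge4-d(v)$, and if equality holds then $z|_{V-v}$ is free for $G-v$.

Let $v\in T$ have degree at most one. We can take $\rho=2$ if $T$ is a triple, and $\rho=3-d(v)$ if $T$ is a pair. Both contradict the inequality.

Now let $v\notin T$, and suppose that the vectors of its neighbours are independent. This is automatic if $d(v)\le2$. We can take $\rho=4-d(v)$, so $G-v$ is a smaller counterexample. This proves the claim.

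**Claim 2.** *$G$ has no separating 4-cycle.*

Let $C$ be a separating 4-cycle, with closed sides $G_i=(V_i,E_i)$ for $i=1,2$. Let $L$ be the span of the black vectors of $C$. The $GL_4$-orbit of $z|_C$ consists of all choices of two independent vectors and two independent forms vanishing on them, so it has dimension $12$. Applying Lemma 13(b) to the orbit of $z$ gives $\operatorname{td}(z|_C)\ge12$. By submodularity of transcendence degree,
$$\operatorname{td}(z|_{V_1})+\operatorname{td}(z|_{V_2})\ge4n-|E|+12=\sum_{i=1}^2\bigl(4|V_i|-|E_i|\bigr).$$
Hence $z|_{V_i}$ is free for $G_i$, for $i=1,2$. By minimality, $T$ meets both open sides of $C$. Choose $x\in T$ that is the only vertex of $T$ in its open side. By symmetry we may assume that $x$ is black.

Let $\Gamma\subseteq GL_4$ be the group that preserves each of the four vectors of $C$ up to a scalar. Take a basis beginning with the black vectors of $C$, whose dual basis ends with the white vectors of $C$. Then $\Gamma$ consists of the matrices
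$$\begin{pmatrix}\Lambda_1&N\\0&\Lambda_2\end{pmatrix},$$
with $\Lambda_1,\Lambda_2$ invertible and diagonal and $N$ arbitrary. In particular, $\Gamma$ is irreducible. Applying $\gamma\in\Gamma$ only to the vertices in the open side containing $x$ gives another point of $X(G)$. By Lemma 13(b), the relation that makes $T$ special therefore survives when $z_x$ is replaced by $\gamma z_x$.

The span of $\Gamma z_x$ contains $L$. If $z_x\notin L$, this follows by varying $N$. If $z_x\in L$, then its first two coordinates are non-zero by pairwise independence, and it follows by varying $\Lambda_1$.

If $T=\{x,y,y'\}$, then the span of $z_y,z_{y'}$ contains $\Gamma z_x$, and so equals $L$. If $T=\{x,y\}$, then $z_y$ vanishes on $L$, and exchanging the roles of $x$ and $y$ gives $z_x\in L$. In both cases, each vertex of $T\setminus V(C)$ forms a special triple in $G_1$ or $G_2$ with the two vertices of $C$ of its own colour. By minimality, these triples lie in flat quadrangulations. By Lemma 14, the union of these quadrangulations with $C$ is a flat quadrangulation containing $T$. This contradiction proves the claim.

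**Claim 3.** *Some vertex $v\notin T$ of degree three lies on a 4-cycle.*

Consider a connected component of $G$. It has minimum degree at least two, so its faces of length four are bounded by 4-cycles and its other faces have length at least six. Euler's formula gives
$$\sum_v(4-d(v))=8+\sum_\varphi(|\varphi|-4).$$
The vertices of $T$ contribute at most $6$ to the left side. If the claim fails, then every other vertex of degree three has three corners in faces of length at least six. The number of these vertices is then at most
$$\sum_{|\varphi|\ge6}\frac{|\varphi|}3\le\sum_\varphi(|\varphi|-4).$$
This contradicts Euler's formula and proves the claim.

Let $viuj$ be the 4-cycle given by Claim 3, and let $k$ be the third neighbour of $v$. By Claim 2, this cycle bounds a face. By Claim 1, $z_k$ lies in the span of $z_i$ and $z_j$, so $z_u$ and $z_k$ annihilate each other. We shall find a flat quadrangulation $F\subseteq G$ with at least five vertices.

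If $uk\in E$, take $F$ to be the $K_{2,3}$ on $\{u,v,i,j,k\}$. Otherwise put $G'=G-v+uk$. This graph is bipartite, and it is planar because the new edge can be drawn through the face $viuj$ and then along $vk$. We have $z|_{V-v}\in X(G')$. Since $z_v$ annihilates $z_i$ and $z_j$,
$$\operatorname{td}(z|_{V-v})\ge4n-|E|-2=4(n-1)-|E(G')|.$$
So $z|_{V-v}$ is free for $G'$. By minimality, the special triple $\{i,j,k\}$ lies in a flat quadrangulation $F'\subseteq G'$. We have $u\in V(F')$, since otherwise adding $u$ and its three edges to $F'$ would violate the planar edge bound. Thus $uk\in E(F')$. Delete $uk$ from $F'$ and add $v$ with its three edges. The result is a quadrangulation $F\subseteq G$. It is flat because its vectors of the colour of $i$ are those of $F'$.

In both cases, Claim 2 and Lemma 3(a) give $F=G$. Hence $F$ contains $T$, a contradiction. □

## 5 Global completability

### 5.1 Braced quadrangulations

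Let $G$ be a quadrangulation. A *brace* is a new edge $bw$ with $b\in B$ and $w\in W$. It *crosses* a prime quadrangulation $Q\subseteq G$ if no closed face of $Q$ contains both $b$ and $w$.

We shall use the following observation. If $F$ is a minimal quadrangulation in $G$ containing $b$ and $w$, then $bw$ crosses every prime quadrangulation $Q\subseteq F$. Otherwise, the part of $F$ in some closed face of $Q$ would be a smaller quadrangulation containing $b$ and $w$.

**Theorem 16.** *Let $G^+$ be obtained from a quadrangulation $G$ by adding a set of braces. Let $\mathcal Q$ be the set of prime quadrangulations in $G$ that are crossed by no brace. For every generic $p$, the number of completions of $f_{G^+}(p)$ is*
$$\prod_{Q\in\mathcal Q}\beta(Q).$$
*For some generic real $p$, all these completions are real. The graph $G^+$ is globally completable if and only if $\mathcal Q=\emptyset$.*

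*Proof.* Let $N$ be a completion of $f_G(p)$ and let $bw$ be a brace. We show that $N_{bw}=M(p)_{bw}$ if and only if $N$ agrees with $M(p)$ on every prime quadrangulation crossed by $bw$.

Suppose first that $N_{bw}=M(p)_{bw}$. Write $N=M(q)$, and replace $q$ by $A\cdot q$, where the entries of $A$ are algebraically independent over $\mathbb Q(p,q)$. Since $N$ has rank two, we now have $\operatorname{td}(p,q)\ge2n+4=4n-|E|$. So $(p,q)$ is free for $G$. By Theorem 15, the special pair $\{b,w\}$ lies in a flat quadrangulation. By Lemma 3(c), this contains every prime quadrangulation crossed by $bw$, so $N$ agrees with $M(p)$ on each of them.

For the converse, let $F$ be a minimal quadrangulation in $G$ containing $b$ and $w$. By the observation above, $N$ agrees with $M(p)$ on every prime quadrangulation in $F$. Lemma 5 for $F$ now gives $N_{bw}=M(p)_{bw}$.

Thus, under the bijection of Lemma 5, the braces fix the completions of the crossed prime quadrangulations and impose no condition on the others. The formula follows from Theorem 11.

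By Lemma 9, the real configurations $p$ with $f_G(p)$ face-positive form a non-empty open set, which therefore contains a generic configuration. For this $p$, all completions are real by Theorem 10. The last assertion follows since $\beta(Q)\ge2$ for every prime $Q$. □

In a prime quadrangulation, no face contains both ends of a brace. Hence we have:

**Corollary 17.** *A prime quadrangulation is not globally completable, but the graph obtained by adding any one brace is.*

### 5.2 Globally linked pairs

**Theorem 18.** *Let $G$ be a planar bipartite graph, and let $b\in B$ and $w\in W$ be non-adjacent. Then $\{b,w\}$ is globally linked if and only if it is contained in a subgraph of $G$ that can be built from a 4-cycle by 0-extensions.*

*Proof.* Such a subgraph is a quadrangulation, by the planar edge bound. Sufficiency therefore follows from Lemmas 3(d) and 5.

Suppose that $\{b,w\}$ is globally linked, and let $p$ be generic and real. By Theorem 1 and the implicit function theorem, the real configurations $q$ that are equivalent to $p$ and close to it are parametrized by $2n-|E|$ of their coordinates. Choose these coordinates algebraically independent over $\mathbb Q(p)$. Then $(p,q)$ is free and $\{b,w\}$ is special. By Theorem 15, $b$ and $w$ lie in a quadrangulation $F\subseteq G$. Choose $F$ minimal.

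Suppose that $F$ contains a prime quadrangulation. It is crossed by $bw$, by the minimality of $F$. Choose a new generic real configuration $p$ of $G$ for which $f_F(p)$ is face-positive. By Theorem 16, $f_{F+bw}(p)$ has fewer completions than $f_F(p)$. By Theorem 10, all of them are real. So there is a real configuration $q$ of $F$ with $f_F(q)=f_F(p)$ and $M(q)_{bw}\ne M(p)_{bw}$. Lemma 4 extends $q$ to a real configuration of $G$ equivalent to $p$, a contradiction.

Hence $F$ contains no prime quadrangulation, and Lemma 3(d) completes the proof. □

**Corollary 19.** *Let $G$ be a planar bipartite graph with at least two vertices of each colour. The following statements are equivalent:*

*(i) $G$ is globally completable;*

*(ii) $G$ is a quadrangulation and $H(G)$ has no $K_4$ minor;*

*(iii) $G$ can be built from a 4-cycle by 0-extensions.*

*Proof.* Suppose that $|E|<2n-4$. Near a generic real $p$, the equivalent real configurations form a manifold of dimension greater than four. They cannot all have the form $A\cdot p$, so $G$ is not globally completable. Hence each of the three statements implies that $G$ is a quadrangulation. The equivalence now follows from Theorems 2(b), 11 and 16 and Lemma 3(d). □

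## 6 Concluding Remarks

Each factor of the product in (2) is the cross-ratio of the four points of the projective line given by the vectors on a face. These cross-ratios determine a partial matrix with non-zero entries up to scaling its rows and columns. Theorem 11 therefore says that the $n-3$ inner faces of a quadrangulation have *cross-ratio degree* $\beta(G)$. For general systems of cross-ratios, Goldner [11] gave a recursion and Silversmith [18] gave an upper bound in terms of perfect matchings.

For a quadrangulation, Theorem 10 shows that the largest number of real completions of a generic real partial matrix is $\beta(G)$. We have not determined the smallest number. In particular, the question in [3] remains open for quadrangulations with even beta invariant. Is there always a generic real partial matrix with no real completion in this case?

Bipolar orientations of plane graphs are in bijection with several other families of planar structures, see [8]. It would be interesting to know whether the completions of non-planar minimally locally completable graphs are counted by a comparable family of orientations, perhaps related to those in [2].

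## References

[1] A. Abrams and R. Kenyon, Fixed-energy harmonic functions, *Discrete Analysis* (2017), arXiv:1505.05785.

[2] D. I. Bernstein, Completion of tree metrics and rank 2 matrices, *Linear Algebra Appl.* 533 (2017), 1–13.

[3] D. I. Bernstein, G. Blekherman, and R. Sinn, Typical and generic ranks in matrix completion, *Linear Algebra Appl.* 585 (2020), 71–104. Numbering as in arXiv:1802.09513.

[4] T. Brylawski, A combinatorial model for series-parallel networks, *Trans. Amer. Math. Soc.* 154 (1971), 1–22.

[5] H. Crapo, A higher invariant for matroids, *J. Combin. Theory* 2 (1967), 406–417.

[6] G. A. Dirac, A property of 4-chromatic graphs and some remarks on critical graphs, *J. London Math. Soc.* 27 (1952), 85–92.

[7] M. Dressler and R. Krone, Multiple typical ranks in matrix completion, arXiv:2010.09777.

[8] H. de Fraysseix, P. Ossona de Mendez, and P. Rosenstiehl, Bipolar orientations revisited, *Discrete Appl. Math.* 56 (1995), 157–179.

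[9] S. Felsner, Exploiting air-pressure to map floorplans on point sets, *J. Graph Algorithms Appl.* 18 (2014), 233–252.

[10] D. Garamvölgyi, B. Jackson, T. Jordán, and S. Villányi, Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs, arXiv:2511.00298.

[11] C. Goldner, Generalizing Kontsevich's formula to include cross-ratios, arXiv preprint, 2020.

[12] C. Greene and T. Zaslavsky, On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs, *Trans. Amer. Math. Soc.* 280 (1983), 97–126.

[13] B. Jackson, T. Jordán, and S. Tanigawa, Combinatorial conditions for the unique completability of low rank matrices, Egerváry Research Group Technical Report TR-2014-01, 2014.

[14] T. Jordán and S. Tanigawa, Global rigidity of triangulations with braces, *J. Combin. Theory Ser. B* 136 (2019), 249–288.

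[15] G. Kalai, E. Nevo, and I. Novik, Bipartite rigidity, *Trans. Amer. Math. Soc.* 368 (2016), 5515–5545.

[16] F. Király, L. Theran, and R. Tomioka, The algebraic combinatorial approach for low-rank matrix completion, *J. Mach. Learn. Res.* 16 (2015), 1391–1436.

[17] L. Nicklasson and M. C. Tsakiris, The determinantal matroid, arXiv:2502.18222.

[18] R. Silversmith, Cross-ratio degrees and perfect matchings, arXiv:2107.04572.

[19] A. Singer and M. Cucuringu, Uniqueness of low-rank matrix completion by rigidity theory, *SIAM J. Matrix Anal. Appl.* 31 (2010), 1621–1641.

[20] E. Steinitz and H. Rademacher, *Vorlesungen über die Theorie der Polyeder*, Springer, 1934.
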